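# Feature Selection With Lasso for Non-linear Targets Does Not Need a Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso fits a linear model, yet it is known to select the right features of a non-linear target $y=g(Xw)+\epsilon$ when the rows of $X$ are Gaussian. We show that the features need not be Gaussian, independent, or even random. Fix any design that satisfies coherence, spectral and scaling conditions computable from the matrix. For most $k$-sparse targets, with $k$ at least a power of $\log p$, the non-linearity acts on the Lasso like independent Gaussian noise. We obtain an explicit sample size for exact recovery, and prove that it is a sharp threshold, of order $k\log p$, for every nearly tight design. If the coefficients are slightly perturbed, the link may be discontinuous. This gives explicit binary matrices on which the Lasso recovers most supports from $O(k\log p)$ noiseless one-bit measurements.

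## 1. Introduction

The Lasso (Tibshirani, 1996) is routinely applied to responses that are not linear in the features. Zhang, Ray and Guo (2016) explained why it can still select correctly. For Gaussian features, Brillinger's identity says that the best linear predictor of $g(x^Tw)$ has coefficient vector $\mu w$ for a scalar $\mu$. They asked how far the Gaussian assumption can be relaxed, which conditions are necessary, and what happens with non-Gaussian noise or with $p>n$.

These questions point to a difference between the linear and non-linear theories. For linear targets there are guarantees for the matrix at hand: on an incoherent design with small operator norm, the Lasso selects correctly for most sparse vectors (Candès & Plan, 2009). For non-linear targets the guarantees concern a distribution from which the matrix is assumed to be drawn.

We prove a non-linear theorem for fixed matrices. Let $\kappa=\|X\|^2/p$, let $\sigma$ be the noise level, and let $\zeta^2$ be the variance of the non-linear part of $g$. Let $a_{\min}$ be the smallest non-zero magnitude in the unit vector $w$. Under the assumptions of Section 2, the Lasso on an incoherent design succeeds for most targets once $n$ exceeds, by any fixed factor larger than one,

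$$
n^*=2\kappa k\log p+\frac{2(\kappa\zeta^2+\sigma^2)}{\mu^2a_{\min}^2}\Big(\sqrt{\log p}+\sqrt{\log k}\Big)^2. \tag{1}
$$

For nearly tight designs and equal magnitudes, the whole Lasso path fails at any fixed fraction of $n^*$. Gaussian matrices, partial Hadamard matrices and matrices built from BCH codes therefore have the same threshold.

The difficulty is that the non-linear residual has $n$ coordinates but, given the support, depends on only $k$ signs. Lipschitz concentration bounds its correlations with the features by $\sqrt{\log p/k}$, which exceeds the signal $1/\sqrt k$. We show that a typical support spreads the covariance of the residual over all directions. We then compare the residual with Gaussian noise that is independent of the signs.

Section 2 gives the model and related work, Section 3 the results and proofs, and Section 4 examples and counterexamples. Section 5 concludes.

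## 2. Definitions, Notation and Related Work

**Model setup.** The design $X\in\mathbb R^{n\times p}$ is deterministic, with columns $X_j$. Put

$$
L=\log p,\qquad K=XX^T/p,\qquad \kappa=\|K\|,\qquad \Delta=X^TX/n-I.
$$

Here $\|\cdot\|$ is the Euclidean or operator norm. The entrywise product is $\circ$, and scalar functions act entrywise.

**Definition 2.1** (Generic target; Candès & Plan, 2009). *Fix magnitudes $a_1,\dots,a_k>0$. Draw $J_1,\dots,J_k$ uniformly without replacement from $\{1,\dots,p\}$, and independently draw uniform signs $s\in\{\pm1\}^k$. Set $w_{J_t}=s_ta_t$, and set $w_j=0$ outside $S=\{J_1,\dots,J_k\}$.*

We observe $y=g(Xw)+\epsilon$. Given the target, the $\epsilon_i$ are independent and satisfy $Ee^{x\epsilon_i}\le e^{\sigma^2x^2/2}$ for all $x$. Their laws may depend on the target, so logistic and probit responses are included. The case $\sigma=0$ is allowed.

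For $\xi\sim\mathcal N(0,1)$ define

$$
\mu=E\,\xi g(\xi),\qquad \mu_2=E(\xi^2-1)g(\xi),\qquad h(x)=g(x)-\mu x,\qquad \zeta^2=Eh(\xi)^2 .
$$

We assume $\mu\ne0$ and $Eg(\xi)=0$. The latter centres the response, and is no restriction when the columns of $X$ sum to zero. The Lasso is

$$
\hat w=\operatorname*{argmin}_v\ \frac1{2n}\|y-Xv\|^2+\lambda\|v\|_1 .
$$

**Definition 2.2** (Sign consistency). *The Lasso is sign consistent if, with probability tending to one, $\hat w$ is unique and $\operatorname{sign}(\hat w)=\operatorname{sign}(\mu w)$.*

Limits are taken as $p\to\infty$, with $g$ and $\sigma$ fixed. The only randomness is in the target and the noise. We abbreviate "with probability tending to one" by whp.

**Assumptions.** The following are in force throughout Section 3.

- **(A1) Scaling.** $\max|X_{ij}|=O(L)$, $\ \sum_{i,j}X_{ij}^4=O(np)$, $\ \max_j|\Delta_{jj}|=o(1)$ and $\max_i|K_{ii}-1|=o(k^{-1/2})$.
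- **(A2) Sizes.** $\kappa kL=O(n)$, $\ \log n=O(L)$ and $k\ge L^{c_0}$, where $c_0$ is a sufficiently large absolute constant. Also $\max_t a_t=O(k^{-1/2})$ and $\sum_t a_t^2=1+o(k^{-1/2})$.
- **(A3) Skewness.** Either $\mu_2=0$, or $\tau:=\max_{j\ne l}\big|\frac1n\sum_iX_{ij}(X_{il}^2-1)\big|=o(L^{-1/2})$.
- **(A4) Link.** The derivatives of $g$ of orders one to six are bounded.

Assumption (A3) holds for every odd link and for every $\pm1$ design. Theorem 3.9 removes the smoothness in (A4).

We call the design *incoherent* if $\nu:=\max_{j,l}|\Delta_{jl}|=o(1/L)$. We call it *nearly tight* if, in addition, $\|K-I\|\to0$ and $n=o(p)$.

### 2.1. Related Work

For linear targets, Wainwright (2009) found the sharp threshold for Gaussian designs, and we use his primal–dual witness. Candès and Plan (2009), building on Tropp (2008), treated fixed designs with $\nu\lesssim1/L$ and $\kappa kL\lesssim n$. The universality theorems of Dudeja et al. (2024) and Mesforush and Parhi (2026) for structured designs also concern linear observations.

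For non-linear targets, the theory of Brillinger (1982) and Li and Duan (1989) requires linear conditional means. Plan and Vershynin (2016) and Thrampoulidis et al. (2015) analysed estimation by the Lasso with Gaussian rows. The closest selection result is that of Neykov et al. (2016), who obtained the order $k\log p$ for Gaussian rows. Ai et al. (2014) and Goldstein and Wei (2019) bounded the estimation error for independent non-Gaussian entries. In quantized sensing, structured matrices have been handled through Gaussian randomness in the matrix (Dirksen et al., 2020) or a random dither (Xu & Jacques, 2020). We know of no earlier guarantee that the Lasso recovers the support of $w$ under a general non-linear link on a deterministic design.

The idea that a generic direction can substitute for Gaussian features goes back to Hall and Li (1993); see also Steinberger and Leeb (2018). Those are population results with $o(1)$ error. Selection needs error $o(k^{-1/2})$ in each of $p$ empirical correlations. The Gaussian equivalence principle for random features (Hu & Lu, 2023) is related in spirit, with Gaussian inputs in the role of our coefficients and proportional dimensions.

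Our comparison argument combines the second-order Poincaré method of Chatterjee (2009), discrete integration by parts (Nourdin et al., 2010), and the interpolation for maxima of Chernozhukov et al. (2013). The combination of second moments and concentration in the converse follows Frieze (1990).

## 3. Selection Consistency of the Lasso

### 3.1. Theoretical preparations

Write $\tilde O(x)$ for $O(L^cx)$ with an absolute $c$. We take $c_0$ so large that the negative powers of $k$ below dominate these logarithms. About the link, the proofs use only that $|g(x)|\le C(1+|x|)$ and that its first six derivatives are $\tilde O(1)$.

Let $X_S=[X_{J_1},\dots,X_{J_k}]$, $z_t=a_tX_{J_t}$, $Z=[z_1,\dots,z_k]$ and $u=Zs=Xw$. The entries of $Z$ are $\tilde O(k^{-1/2})$. We write $E_t$ for expectation given $J_1,\dots,J_t$, and $E_s$ for expectation over the signs.

Since $\kappa\ge(1-o(1))\max(1,n/p)$, (A2) gives $kL=O(\min(n,p))$. Hence

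$$
K_t:=E_{t-1}X_{J_t}X_{J_t}^T=\frac{pK-\sum_{r<t}X_{J_r}X_{J_r}^T}{p-t+1}\preceq(1+o(1))\kappa I. \tag{2}
$$

We use four known tools.

**(T1)** (Tropp, 2011, Theorems 1.2 and 2.3.) Let $Y_t$ be adapted symmetric $d\times d$ matrices with $\|Y_t\|\le B$. If $E_{t-1}Y_t=0$, then
$$P\Big(\big\|\textstyle\sum Y_t\big\|\ge x,\ \big\|\sum E_{t-1}Y_t^2\big\|\le v\Big)\le2d\,e^{-x^2/(2v+Bx)}.$$
If instead $Y_t\succeq0$ and $x\ge v$, then
$$P\Big(\big\|\textstyle\sum Y_t\big\|\ge x,\ \big\|\sum E_{t-1}Y_t\big\|\le v\Big)\le d\,(ev/x)^{x/B}.$$
The second bound is Theorem 2.3 there, applied with $e^{\theta Y}\preceq I+(e^{\theta B}-1)Y/B$.

**(T2)** (Boucheron et al., 2013.) For $F$ on $\{\pm1\}^k$ let $D_tF=\frac12(F|_{s_t=1}-F|_{s_t=-1})$ and $\nabla F=(D_tF)_t$. Then $\operatorname{Var}F\le E\|\nabla F\|^2$. If $\|\nabla F\|\le b$ everywhere, then $P(|F-EF|>x)\le Ce^{-cx^2/b^2}$. The same tail bound holds for convex $b$-Lipschitz functions of signs, and for $b$-Lipschitz functions of a standard Gaussian vector.

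**(T3)** (Chen et al., 2015, Theorem 1.) If a Gaussian vector $(x_i)$ has covariance $\Sigma\preceq P\operatorname{diag}\Sigma$, then $E\prod_if_i(x_i)\le\prod_i(Ef_i(x_i)^P)^{1/P}$ for all measurable $f_i\ge0$.

**(T4)** (Lindeberg's method; see Chatterjee, 2006.) Replacing the signs by independent standard normals changes $E\Phi(s)$ by $O(\sum_t\sup|\partial_t^l\Phi|)$, both for $l=3$ and for $l=4$.

The first two lemmas describe a typical support.

**Lemma 3.1.** *Let $\alpha_t=\sum_{r<t}a_r^2/\sum_ra_r^2$ and $m=E_sh(u)$. Whp:*

*(a) $\|X_S\|^2=o(nL)$, and so $\|Z\|^2=o(nL/k)$;*

*(b) for all $t\le k+1$, all entries of $\sum_{r<t}z_rz_r^T-\alpha_tK$ are $\tilde O(k^{-1/2})$;*

*(c) $\|m\|^2=o(nL/k)$ and $\|X^Tm\|_\infty=o(n/\sqrt k)$.*

*Proof.* For (a), apply (T1) to $Y_t=X_{J_t}X_{J_t}^T/n$ with $B=2$, $v=O(1/L)$ and $x=L/\sqrt{\log L}$.

For a function $\varphi$ on $\{1,\dots,p\}$ with average $\bar\varphi$, the Doob decomposition reads

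$$
\sum_tb_t(\varphi(J_t)-\bar\varphi)=\sum_t\Big(b_t-\frac{\sum_{r>t}b_r}{p-t}\Big)\big(\varphi(J_t)-E_{t-1}\varphi(J_t)\big).
$$

Suppose $b_t=O(1/k)$. Then this sum has variance $O(\overline{\varphi^2}/k)$. By Azuma's inequality it is $O(\|\varphi\|_\infty\sqrt{L/k})$ outside probability $p^{-C}$, for any fixed $C$. Taking $\varphi(j)=X_{ij}X_{i'j}$ and a union bound proves (b).

Put $d_i=\sum_tz_{ti}^2-1$, which is $\tilde O(k^{-1/2})$ by (b). By (T4) with $l=4$ and a Taylor expansion in the variance,

$$
m_i=Eh\big(\sqrt{1+d_i}\,\xi\big)+\tilde O(1/k)=\tfrac12\mu_2d_i+\tilde O(1/k). \tag{3}
$$

The variance bound and (A1) give $E\|d\|^2=O(n/k)$. This proves the first claim of (c), and (3) proves the second if $\mu_2=0$.

Otherwise take $\varphi(l)=\frac1n\sum_iX_{ij}(X_{il}^2-1)$. Then $X_j^Td/n=\sum_ta_t^2\varphi(J_t)+o(k^{-1/2})$, and $\bar\varphi=o(k^{-1/2})$ by (A1). Resetting $\varphi(j)$ to zero changes the sum and its mean by $\tilde O(1/k)$. After this change the deviation is $O(\tau\sqrt{L/k})=o(k^{-1/2})$, uniformly in $j$. ∎

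Let $G=X_S^TX_S/n$. For every $j\le p$ let $q_j=(\Delta_{jJ_t})_{t\le k}$ and $c_j=G^{-1}q_j$.

**Lemma 3.2.** *If the design is incoherent then whp, uniformly in $j$,*
$$\|G-I\|=o(1),\quad\|q_j\|^2\le\kappa k/n+o(1/L),\quad\|c_j-q_j\|^2=o(1/L),\quad\|c_j\|_\infty=O(1/L).$$
*If it is nearly tight, then also $q_j^Tq_l=(k/n)1_{j=l}+o(1/L)$ uniformly in $j,l$.*

*Proof.* We have $\sum_l\Delta_{jl}^2\le\|X^TX_j\|^2/n^2\le(1+\nu)\kappa p/n$. Thus $E_{t-1}\Delta_{jJ_t}^2\le(1+o(1))\kappa/n$. Apply (T1) in dimension one, with $B=2\nu^2$ and $v=2\nu^2\kappa k/n=o(L^{-3})$. Uniformly in $j,l$,

$$
q_j^Tq_l=\sum_tE_{t-1}\big[\Delta_{jJ_t}\Delta_{lJ_t}\big]+o(1/L).
$$

This bounds $\|q_j\|^2$. In the nearly tight case, $\Delta^2=pX^TKX/n^2-2\Delta-I$ has entries $(p/n)(1_{j=l}+o(1))$. The indices already drawn contribute $O(1/L)$ to such an entry. So each conditional mean above is $(1_{j=l}+o(1))/n$, which gives the last claim.

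Let $T$ be the strictly upper triangular part of $G$. Its columns $T_t$ are adapted, and whp $\|T_t\|^2\le\|q_{J_t}\|^2\le C/L$ for all $t$. By (2) and Lemma 3.1(a),
$$\big\|\textstyle\sum_tE_{t-1}T_tT_t^T\big\|\le2\kappa k\|X_S\|^2/n^2=o(1).$$
Apply (T1) to $T_tT_t^T1\{\|T_t\|^2\le C/L\}$. For fixed $x>0$ we get $P(\|T\|^2\ge x)\le k\,(o(1))^{xL/C}+o(1)\to0$. Hence $\|G-I\|\le2\|T\|+\nu=o(1)$.

Finally $c_j=q_j-(G-I)c_j$, and the rows of $G-I$ are the vectors $q_{J_t}$. This gives both bounds on $c_j$. ∎

For a fixed well-conditioned support, the residual can have covariance of norm $n/k$. The next lemma shows that a typical support does better.

**Lemma 3.3.** *Let $\Gamma=\operatorname{Cov}_sh(u)$. Whp, $\|\Gamma\|\le\kappa\zeta^2+o(n/(kL))$. For nearly tight designs, whp $\|\Gamma-\zeta^2I\|=o(n/(kL))$.*

*Proof.* Let $u^{<t}=\sum_{r<t}s_rz_r$, and define $u^{>t}$ similarly. We begin with two estimates valid for all $f\in\mathbb R^n$.

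If $|\psi_i'|,|\psi_i''|\le b$, then $D_r\psi_i(u_i^{<t})=z_{ri}\psi_i'(u_i^{<t})+\tilde O(b/k)$ for $r<t$. Therefore, for $t\le k+1$,

$$
\Big\|\nabla\sum_if_i\psi_i(u_i^{<t})\Big\|=\tilde O\big(b\sqrt{n/k}\big)\|f\|. \tag{4}
$$

This uses only the event $\mathcal E_t$ that $\|[X_{J_1},\dots,X_{J_{t-1}}]\|^2\le nL$.

Next, Taylor's formula and the symmetry of $s_t$ give $E_sD_th(u_i)=z_{ti}E_sh'(u_i)+\tilde O(k^{-3/2})$. Since $Eh'(\xi)=0$, (T4) and Lemma 3.1(b) give $E_sh'(u_i)=\tilde O(k^{-1/2})$. Therefore

$$
\|E_s\nabla f^Th(u)\|=\tilde O(\sqrt n/k)\|f\|. \tag{5}
$$

Now reveal the signs in order. We obtain $h(u_i)-m_i=\sum_ts_t\chi_{ti}(u_i^{<t})$, where
$$\chi_{ti}(x)=\tfrac12E_s\big[h(x+z_{ti}+u_i^{>t})-h(x-z_{ti}+u_i^{>t})\big].$$
So $f^T\Gamma f=\sum_tE_s\big(\sum_if_i\chi_{ti}(u_i^{<t})\big)^2$.

Let $\phi_t(x)=Eh'(x+\sqrt{1-\alpha_t}\,\xi)$, a function that does not depend on $J$. By Taylor's formula, (T4) and Lemma 3.1(b), the function $\chi_{ti}-z_{ti}\phi_t$ and its first two derivatives are $\tilde O(1/k)$. Put
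$$C_t=\operatorname{Cov}_s\phi_t(u^{<t}),\qquad Y_t=(z_tz_t^T)\circ C_t.$$
The means $E_s\chi_{ti}(u_i^{<t})=E_sD_th(u_i)$ are controlled by (5). The variance of the error made in replacing $\chi_{ti}$ by $z_{ti}\phi_t$ is controlled by (4) and (T2). For unit $f$, the triangle inequality gives
$$\Big|(f^T\Gamma f)^{1/2}-\big(\textstyle\sum_tf^TY_tf\big)^{1/2}\Big|=\tilde O(\sqrt n/k).$$
By (4), $\|Y_t\|=\tilde O(n/k^2)$ on $\mathcal E_t$. Hence $\|\Gamma-\sum_tY_t\|=\tilde O(nk^{-3/2})$.

Both $C_t$ and $\mathcal E_t$ are determined by $J_1,\dots,J_{t-1}$, so $E_{t-1}Y_t=a_t^2K_t\circ C_t$. Applying (T1) to $(Y_t-E_{t-1}Y_t)1_{\mathcal E_t}$ gives, whp,

$$
\Big\|\Gamma-\sum_ta_t^2K_t\circ C_t\Big\|=\tilde O(nk^{-3/2})=o\big(n/(kL)\big).
$$

By the Schur product theorem,
$$\lambda_{\min}(K_t)\operatorname{diag}C_t\preceq K_t\circ C_t\preceq\|K_t\|\operatorname{diag}C_t.$$

Let $h_l$ be the normalized Hermite coefficients of $h$, and let $\omega(\alpha)=\sum_{l\ge2}lh_l^2\alpha^{l-1}$. By (T4) and Mehler's formula, $(C_t)_{ii}=\omega(\alpha_t)+\tilde O(k^{-1/2})$. The function $\omega$ is non-decreasing, with $\omega(1)=\tilde O(1)$ and $\int_0^1\omega=\zeta^2$. Thus $\sum_ta_t^2(C_t)_{ii}=\zeta^2+o(1)$ uniformly in $i$.

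The first claim now follows from (2). In the nearly tight case, (2) and Lemma 3.2 give $\max_t\|K_t-I\|=o(1)$, which proves the second. ∎

From now on we condition on a $J$ for which the conclusions of the applicable lemmas hold. Call a family $(v_j,\gamma_j)_{j\le N}$ in $\mathbb R^n\times\mathbb R^k$ *admissible* if it is determined by $J$, $N=O(p)$, and, uniformly in $j$:

- $v_j$ is within distance $O(\sqrt{n/L})$ of a column of $X$ or of $-X$;
- $\|\gamma_j\|^2=O(1/L)$ and $\|\gamma_j\|_\infty=O(1/L)$.

As a smooth indicator of $\{\max_jx_j\le0\}$ we use $\Psi_\beta(x)=\exp(-\sum_je^{\beta x_j})$. It is decreasing in each coordinate.

**Proposition 3.4** (Gaussian equivalence). *Take an admissible family, and let $\eta\sim\mathcal N(0,\Gamma)$ be independent of $s$. Put*
$$F_j=\frac{\sqrt k}nv_j^Th(u),\qquad W_j=\frac{\sqrt k}nv_j^T\eta,\qquad\ell_j=\ell_j^0+\gamma_j^Ts.$$
*For fixed $\delta>0$ and $0<\beta=O(L)$, uniformly in the constants $\ell_j^0$,*
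$$E\Psi_\beta(W+\ell+\delta)-o(1)\le E\Psi_\beta(F+\ell)\le E\Psi_\beta(W+\ell-\delta)+o(1).$$
*Moreover $\max_{j,t}|D_tF_j|=o_P(1)$.*

*Proof.* Write $\Psi=\Psi_\beta$ and $\Sigma(x)=\sum_je^{\beta x_j}$. For $1\le l\le3$ and any constant $C$, direct differentiation gives

$$
\sum_{j_1,\dots,j_l}\ \sup_{\|x'-x\|_\infty\le C/L}|\partial_{j_1\dots j_l}\Psi(x')|\le O(\beta^l)(1+\Sigma(x))^3e^{-c\Sigma(x)}=O(L^l). \tag{6}
$$

By monotonicity of $\Psi$, we may discard terms that are $o_P(1)$ uniformly in $j$. By Lemma 3.1(c), the means $\sqrt k\,v_j^Tm/n$ are such terms.

*Step 1: large coordinates.* Subtract from $v_j$ its nearby signed column. Let $b_j$ keep those entries of the difference that exceed $k^{2/5}$ in absolute value, and let $f_j=v_j-b_j$. Then
$$\|b_j\|^2=O(n/L),\qquad\|b_j\|_1=O(nk^{-2/5}),\qquad|\operatorname{supp}b_j|=O(nk^{-4/5}),$$
while $\|f_j\|^2=O(n)$ and $\|f_j\|_\infty=O(k^{2/5})$. By Lemma 3.3, $\sqrt k\,b_j^T\eta/n$ has variance $O(L^{-2})$ and can be discarded.

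Now consider $B_j=\pm\sqrt k\,b_j^T(h(Zs)-m)/n$, with both signs included. Suppose first that $s$ is standard Gaussian. By Lemma 3.1(b), the covariance of $u$ on $\operatorname{supp}b_j$ has diagonal $1+o(1)$ and norm at most $\kappa+\tilde O(nk^{-13/10})=O(n/(kL))$. Each $h(u_i)$ is sub-Gaussian with bounded constant. So (T3), with $P=O(n/(kL))$, gives

$$
\log Ee^{x(B_j-EB_j)}=O\big(x^2Pk\|b_j\|^2/n^2\big)=O(x^2/L^2). \tag{7}
$$

Also $EB_j=o(1)$ by (3). Thus $\max_jB_j=o_P(1)$, and $E\Psi_{4L/\delta}(B-\delta)\to1$ for every $\delta>0$.

The first three derivatives of $B_j$ in $s_t$ are $\tilde O(k^{-2/5})$, $\tilde O(k^{-9/10})$ and $\tilde O(k^{-7/5})$. By (T4) and (6), returning to signs changes the last expectation by $\tilde O(k^{-1/5})$. Hence $\max_jB_j=o_P(1)$ for signs too, and $|D_tB_j|=o(1)$ everywhere.

It remains to treat $F_j=\sqrt k\,f_j^T(h(u)-m)/n$ and the Gaussian vector $W$ with the same covariance.

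*Step 2: derivatives.* By (4) and (5), $\|\nabla F_j\|=\tilde O(1)$ everywhere and $\|E\nabla F_j\|=\tilde O(k^{-1/2})$. The matrix $H_j=(D_rD_tF_j)_{r,t}$ has zero diagonal. For $r\ne t$,
$$D_rD_th(u_i)=z_{ri}z_{ti}\big[h''(u_i)-(s_rz_{ri}+s_tz_{ti})h'''(u_i)\big]+\tilde O(k^{-2}).$$
So $H_j$ equals $\frac{\sqrt k}nZ^T\operatorname{diag}(f_j\circ h''(u))Z$, up to three corrections:

- a matrix whose columns $\frac{\sqrt k}ns_tZ^T(f_j\circ z_t\circ z_t\circ h'''(u))$ have norm $\tilde O(1/k)$, together with its transpose;
- a matrix with entries $\tilde O(k^{-3/2})$;
- a diagonal matrix with entries $\tilde O(k^{-1/2})$.

Each correction has norm $\tilde O(k^{-1/2})$. Bound the norm of the main term using $\|f_j\|_\infty$, and its columns using $\|f_j\|$. We find that, everywhere on the cube,

$$
\|H_j\|=\tilde O(k^{-1/10}),\qquad\text{each column of }H_j\text{ has norm }\tilde O(k^{-1/2}). \tag{8}
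$$

*Step 3: integration by parts.* Let $T_\theta$ be the averaging operator that multiplies Walsh characters of degree $l$ by $\theta^l$. Put $A_j=\int_0^1T_\theta\nabla F_j\,d\theta$. Checking on characters gives, for every $\Phi$,

$$
E[F_j\Phi]=E\langle A_j,\nabla\Phi\rangle. \tag{9}
$$

Since $D_rT_\theta=\theta T_\theta D_r$, the field $A_j$ satisfies all the bounds proved for $\nabla F_j$ in Step 2.

Let $M=\max_{j,t}(|A_{jt}|+|D_tF_j|)$. By (8), (T2) and a union bound, $EM=\tilde O(k^{-1/2})$ and $P(M>1/L)\le p^{-10}$. This proves the last assertion of the proposition.

The product rule on the cube is
$$D_r\langle A,A'\rangle=\langle D_rA,A'\rangle+\langle A,D_rA'\rangle-2s_r\langle D_rA,D_rA'\rangle.$$
With (8), it shows that $\langle A_j,\nabla F_l\rangle$ and $\langle A_j,\gamma_l\rangle$ have gradients of norm $\tilde O(k^{-1/10})$. Their means are $EF_jF_l$ and $\tilde O(k^{-1/2})$. By (T2),
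$$Q=\max_{j,l}\big(|\langle A_j,\nabla F_l\rangle-EF_jF_l|+|\langle A_j,\gamma_l\rangle|\big)$$
satisfies $EQ=\tilde O(k^{-1/10})$.

*Step 4: interpolation.* Let $x=\sqrt\theta F+\sqrt{1-\theta}\,W+\ell$. By (9) and Gaussian integration by parts,

$$
2\frac d{d\theta}E\Psi(x)=\frac1{\sqrt\theta}\sum_{j,t}E\big[A_{jt}\,D_t(\partial_j\Psi(x))\big]-\sum_{j,l}E[F_jF_l]\,E\partial_{jl}\Psi(x).
$$

The event $M>1/L$ contributes $\theta^{-1/2}\tilde O(kp^{-10})$. Off this event, flipping one sign moves $x$ by $O(1/L)$ in the maximum norm. We may then replace $D_t(\partial_j\Psi(x))$ by $\sum_l\partial_{jl}\Psi(x)\,(\sqrt\theta D_tF_l+\gamma_{lt})$. By Taylor's formula, (6) and Cauchy–Schwarz in $t$, the total error in the sum over $j,t$ is $O(L^3)M\max_l\|\nabla x_l\|^2=\tilde O(M)$.

After this replacement, the two sums cancel up to $\theta^{-1/2}O(L^2)EQ$. The derivative is therefore $\theta^{-1/2}\tilde O(k^{-1/10})$. Integrating over $\theta\in(0,1)$ completes the proof. ∎

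**Corollary 3.5.** *Take an admissible family with $\|\gamma_j\|^2\le\lambda_0^2\kappa k/n+o(1/L)$, where $\lambda_0=O(1)$. Put*
$$U_j=\frac{\sqrt k}nv_j^T(h(u)+\epsilon)+\gamma_j^Ts,\qquad V=V(\lambda_0)=\frac{kL}n(\kappa\lambda_0^2+\kappa\zeta^2+\sigma^2).$$

*(a) $\max_{j\le N}|U_j|\le\sqrt{2V\log N/L}+o_P(1)$.*

*(b) Suppose the design is nearly tight, $V$ is bounded away from zero, and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of the target. Let $v_j=X_j-X_Sc_j$ and $\gamma_j=\lambda_0c_j$, where $j$ ranges over $N$ distinct features determined by $J$. Then $\max_jU_j\ge\sqrt{2V\log N/L}-o_P(1)$.*

The family in (b) satisfies the hypotheses by Lemma 3.2.

*Proof.* (a) Add the negatives of all pairs to the family. Fix $\delta>0$, and put
$$x=\sqrt{2(V+\delta)(\log N/L+\delta)},\qquad\beta=\frac{xL}{V+\delta},\qquad\ell_j^0=-x-\delta+\frac{\beta\sigma^2k\|v_j\|^2}{2n^2}.$$
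Chernoff's bound for the noise gives
$$P\big(\max_jU_j>x+\delta\mid s\big)\le\min\Big(1,\sum_je^{\beta(F_j+\ell_j)}\Big)\le2\big(1-\Psi_\beta(F+\ell)\big).$$
By Proposition 3.4, the mean of the right side is at most $2\sum_jEe^{\beta(W_j+\ell_j+\delta)}+o(1)$. By Lemma 3.3, this is at most
$$4Ne^{-\beta x+\beta^2(V+\delta)/(2L)}+o(1)=4e^{-\delta L}+o(1).$$

(b) Pass to a subsequence on which $V$ and $\log N/L$ converge. If the second limit is zero, the claim follows from (a). Otherwise fix $0<x<\lim\sqrt{2V\log N/L}$, and put
$$U_j'=\frac{\sqrt k}nv_j^T(\eta+\epsilon)+\lambda_0q_j^Ts.$$
By Lemmas 3.2 and 3.3, $\operatorname{Cov}(U_j',U_l')=(V1_{j=l}+o(1))/L$. As $\|q_j\|_\infty=o(1/L)$, we have $\log Ee^{\theta LU_j'}=(\theta^2V/2+o(1))L$ for each fixed $\theta$. The Gärtner–Ellis theorem, and Chernoff's bound for $U_j'+U_l'$, give
$$P(U_j'>x)=e^{-(x^2/(2V)+o(1))L},\qquad P(U_j'>x,\ U_l'>x)\le e^{-(x^2/V-o(1))L},$$
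uniformly in $j\ne l$. The second moment method yields $P(\max_jU_j'>x)\ge e^{-o(L)}$.

The maximum is convex and $O(L^{-1/2})$-Lipschitz in the signs and in the underlying standard Gaussians. Apply (T2) to each in turn. A deviation of $\delta$ from the mean then has probability $O(e^{-c\delta^2L})$. So the mean is at least $x-o(1)$, and $\max_jU_j'\ge x-o_P(1)$.

Replacing $q_j$ by $c_j$ changes $U'$ by $o_P(1)$ uniformly. Condition on $\epsilon$, absorb it into $\ell^0$, and use Proposition 3.4 with $\beta=2L/\delta$. This gives $E\Psi_\beta(U-x+2\delta)\to0$. But the integrand is $1-o(1)$ on the event $\max_jU_j\le x-3\delta$, so that event has vanishing probability. ∎

### 3.2. Main Result

The first theorem is a version of Brillinger's identity for a fixed design. It needs no incoherence.

**Theorem 3.6.** *Under (A1)–(A4),*
$$\frac1n\big\|X^T(y-\mu Xw)\big\|_\infty\le\sqrt{\frac{2(\kappa\zeta^2+\sigma^2)\log p}n}+o_P(k^{-1/2}).$$

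*Proof.* Apply Corollary 3.5(a) with $v_j=X_j$ and $\gamma_j=0$. ∎

For the selection results we may assume $\mu>0$, replacing $y$ by $-y$ if needed. Put $e=y-\mu Xw=h(u)+\epsilon$, and suppose $G$ is invertible. The optimality conditions show that a minimizer with the correct signs must be

$$
\check w_S=\mu w_S+G^{-1}(X_S^Te/n-\lambda s),\qquad\check w_{S^c}=0. \tag{10}
$$

Write $\lambda=\lambda_0/\sqrt k$, and define $U_j$ with $v_j=X_j-X_Sc_j$ and $\gamma_j=\lambda_0c_j$. The $t$-th column of $I-G^{-1}$ is $c_{J_t}$. Therefore
$$X_j^T(y-X\check w)/n=U_j/\sqrt k\quad(j\notin S),\qquad\check w_{J_t}=\mu w_{J_t}-\lambda s_t+U_{J_t}/\sqrt k.$$
By the primal–dual witness argument, $\check w$ is the unique minimizer and has the correct signs if

$$
\max_{j\notin S}|U_j|<\lambda_0\qquad\text{and}\qquad-s_tU_{J_t}<\mu\sqrt k\,a_t-\lambda_0\ \text{ for all }t. \tag{11}
$$

With weak inequalities, (11) is also necessary.

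We first record the fixed-design counterpart of the theorem of Zhang et al. (2016).

**Corollary 3.7.** *Assume (A1)–(A4) and $\liminf\sqrt k\,a_{\min}>0$. Let $D>0$ and $\delta\in(0,1]$ be constants. Suppose that whp $\|G^{-1}\|_{\infty\to\infty}\le D$ and the irrepresentable condition $\max_{j\notin S}\|c_j\|_1\le1-\delta$ holds. If*
$$n\ge33D^2(\kappa\zeta^2+\sigma^2)L/(\delta\mu a_{\min})^2,$$
*then the Lasso with $\lambda=|\mu|a_{\min}/(2D)$ is sign consistent.*

*Proof.* By Theorem 3.6, $b=\|X^Te\|_\infty/n<\delta\lambda/2$ whp. For $j\notin S$ we get $|U_j|/\sqrt k\le2b+(1-\delta)\lambda<\lambda$. By (10), $\|\check w-\mu w\|_\infty\le D(b+\lambda)<\mu a_{\min}$. ∎

Our main theorem needs no irrepresentable condition and has the exact constant.

**Theorem 3.8** (Sharp threshold on a fixed design). *Assume (A1)–(A4), let the design be incoherent, and let $\liminf\sqrt k\,a_{\min}>0$. Define $n^*$ by (1), put $\rho=\sqrt{\log k/\log p}$, and fix $\delta>0$.*

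*(a) If $n\ge(1+\delta)n^*$, the Lasso with $\lambda=(1+\delta)^{-1/4}|\mu|a_{\min}/(1+\rho)$ is sign consistent.*

*(b) Suppose the design is nearly tight, $\max_t|\sqrt k\,a_t-1|\to0$, the noise is $\mathcal N(0,\sigma^2I)$ independent of the target, and $\zeta^2+\sigma^2>0$. If $n\le(1-\delta)n^*$, then whp no minimizer at any $\lambda>0$ has the signs of $\mu w$.*

*Proof.* Put $\lambda_*=\mu\sqrt k\,a_{\min}/(1+\rho)$. The definitions give

$$
2V(\lambda_*)=\lambda_*^2\,n^*/n. \tag{12}
$$

(a) Here $\lambda_0=(1+\delta)^{-1/4}\lambda_*$, so $\sqrt{2V(\lambda_0)}\le(1+\delta)^{-1/2}\lambda_*$. The family $(v_j,\gamma_j)$ is admissible by Lemma 3.2. Apply Corollary 3.5(a) to $S^c$ and to $S$:
$$\max_{j\notin S}|U_j|\le(1+\delta)^{-1/4}\lambda_0+o_P(1),\qquad\max_{j\in S}|U_j|\le\rho\lambda_*+o_P(1).$$
Since $\mu\sqrt k\,a_{\min}-\lambda_0=\rho\lambda_*+(\lambda_*-\lambda_0)$, both parts of (11) hold whp.

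(b) By (A2), $n\asymp kL$. Pass to a subsequence on which $kL/n$ and $\rho$ converge, and let $V$, $\rho$ and $\lambda_*$ denote their limits. We claim that, for each fixed $\lambda_0\ge0$,

$$
\max_{j\notin S}U_j\ge\sqrt{2V}-o_P(1),\qquad\max_t(-s_tU_{J_t})\ge\rho\sqrt{2V}-o_P(1). \tag{13}
$$

The first bound is Corollary 3.5(b). For the second, fix $\varepsilon>0$ and an integer $B$, and put $x=\rho\sqrt{2V}-\varepsilon$. Apply Corollary 3.5(b) to $B$ nearly equal blocks of $S$. Whp at least $B$ indices $t$ have $U_{J_t}>x$. By Proposition 3.4, whp flipping any one sign changes every $U_j$ by less than $\varepsilon$.

Fix the noise. Let $\mathcal B$ be the set of sign vectors with these two properties for which $s_t=1$ whenever $U_{J_t}>x-2\varepsilon$. Take $s\in\mathcal B$ and flip one sign $s_t$ with $U_{J_t}>x$. In the new vector, $t$ is the only index with $s_t=-1$ and $U_{J_t}>x-\varepsilon$. The new vector therefore determines $(s,t)$, so $|\mathcal B|\le2^k/B$. Letting $B\to\infty$ and $\varepsilon\to0$ proves (13).

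Each $U_j$ is affine in $\lambda_0$, and the slopes satisfy $\max_j|c_j^Ts|=O_P(1)$. A finite grid therefore makes (13) uniform over bounded sets of $\lambda_0$. Bounded sets suffice: correct signs force $\lambda s=X_S^T(y-X\hat w)/n$, and $\|y-X\hat w\|\le\|y\|$, so $\lambda_0\le2\|y\|/\sqrt n=O_P(1)$.

By (12), $\sqrt{2V(\lambda_*)}>\lambda_*$. There are two cases.

- If $\lambda_0\le\lambda_*$, then $\sqrt{2V(\lambda_0)}>\lambda_0$, because $V(\lambda_0)/\lambda_0^2$ is decreasing and $V(0)>0$.
- If $\lambda_0>\lambda_*$, then $\rho\sqrt{2V(\lambda_0)}\ge\rho\lambda_*=\mu-\lambda_*>\mu-\lambda_0$.

By continuity, the larger of the two gaps is bounded away from zero on bounded sets. So (13) contradicts the necessary form of (11) for all $\lambda$ at once. ∎

**Extension to discontinuous links.** Smoothness can be dropped if the coefficients carry a vanishing random perturbation. Nothing is added to the design or to the measurements.

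**Theorem 3.9.** *Replace (A4) by the condition that $g$ has total variation at most $C$ on every unit interval. Let*
$$w_{J_t}=a_t\big(\sqrt{1-L^{-2}}\,s_t+\xi_t/L\big),$$
*with independent standard normals $\xi_t$. Then Theorem 3.6, Corollary 3.7 and Theorem 3.8 remain true.*

This class contains all Lipschitz links, the sign function and uniform quantizers.

*Proof.* The signs of the $w_{J_t}$ are uniform and independent of their magnitudes. The magnitudes are $a_t(1+o_P(1))$ uniformly, and $\|w\|^2=1+o_P(k^{-1/2})$. Given the magnitudes, $w$ is therefore a generic target, and (A2) holds whp.

Choose a real Schwartz function $\Lambda$ whose Fourier transform equals one on $[-1,1]$. Let $\tilde g$ be the convolution of $g$ with $L^4\Lambda(L^4\,\cdot)$, and let $\bar g=g-\tilde g$. The variation bound shows that $\tilde g$ has linear growth and that its first six derivatives are $\tilde O(1)$. It also gives
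$$\|\bar g\|_\infty=O(1),\qquad\sup_x\int_x^{x+1}|\bar g|=O(L^{-4}).$$

For $1/(2L)\le v\le1$, the function $x\mapsto E\bar g(x+v\xi)$ is the convolution of the measure $dg$ with a kernel whose Fourier transform is
$$\big(1-\hat\Lambda(\omega/L^4)\big)e^{-v^2\omega^2/2}/(i\omega).$$
This transform vanishes for $|\omega|\le L^4$. Hence the kernel and its first two derivatives are $O(p^{-10}/(1+x^2))$. So $E\bar g(x+v\xi)$ and its first two derivatives are $O(p^{-10})$, uniformly in $x$.

In particular, passing from $g$ to $\tilde g$ changes $Eg(\xi)$, $\mu$ and $\mu_2$ by $O(p^{-10})$, and $\zeta$ by $o(1)$. These changes are negligible in every estimate above, so the preceding proofs apply to $\tilde g$. It remains to show that $\max_j\sqrt k\,|v_j^T\bar g(Xw)|/n=o_P(1)$. The vectors $v_j$ used above depend only on $J$.

Given $J$ and $s$, the vector $u=Xw$ is Gaussian with covariance $ZZ^T/L^2$ and variances $(1+o(1))/L^2$. Hence $E\bar g(u_i)=O(p^{-10})$ and $E\bar g(u_i)^2=O(L^{-3})$. Split $v_j=f_j+b_j$ as in Proposition 3.4. Since $\bar g$ is bounded, the argument for (7) disposes of $b_j$.

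For $f_j$, use (T3) with $P=O(nL/k)$ and $\beta=\pm L^{3/2}$. We have $|\beta|P\sqrt k\,\|f_j\|_\infty/n=o(1)$, so Bernstein's bound on the moment generating function applies to each factor:
$$\log E\exp\Big(\beta\frac{\sqrt k}nf_j^T\big(\bar g(u)-E\bar g(u)\big)\Big)=O\Big(\beta^2P\frac kn L^{-3}\Big)=O(L).$$
A union bound shows that the maximum over $j$ is $O_P(L^{-1/2})$. ∎

## 4. Examples and Necessity of the Assumptions

We examine the assumptions through exact examples rather than simulations.

**Explicit designs.** Let $n=2^d$ and $p=n^r$, with $r\ge2$ fixed. Index rows by $x\in\mathbb F_n$ and columns by $b\in\mathbb F_n^r$. The dual BCH design is
$$X_{x,b}=(-1)^{\operatorname{Tr}(b_1x+b_2x^3+\dots+b_rx^{2r-1})}.$$
Here $K=I$ and $\tau=0$, and Weil's bound gives $\nu\le(2r-2)/\sqrt n$. The design is nearly tight.

For noiseless one-bit data $y=\operatorname{sign}(Xw)$ we have $\mu^2=2/\pi$ and $\zeta^2=1-2/\pi$. In the model of Theorem 3.9 with $a_t=k^{-1/2}$, the threshold is
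$$n^*=2k\log p+(\pi-2)\,k\big(\sqrt{\log p}+\sqrt{\log k}\big)^2.$$
For $r=2$, the transition occurs at $k\approx n/(10.65\log n)$.

**Random designs.** Let $n=o(p)$ and $kL=O(n)$, with $k\ge L^{c_0}$. A matrix of $n$ distinct random rows of a Hadamard matrix has $K=I$, and whp $\nu=O(\sqrt{L/n})$.

A matrix with i.i.d. standardized sub-exponential entries satisfies (A1), (A3) and incoherence whp, by truncation and Bernstein's inequality. It has $\|K-I\|\to0$ by Bai and Yin (1993). After standardization, the Gaussian, uniform, Beta and Weibull features tested by Zhang et al. (2016) therefore share one threshold in this regime.

**The factor $\kappa$ is exact.** Take a nearly tight design with $\sigma=0$, and repeat every row a fixed number of times. The Lasso is unchanged, while $n$, $\kappa$ and $n^*$ are all multiplied by that number.

**"Most targets" cannot become "all targets".** Let $X$ be the square Walsh–Hadamard matrix. Let $g$ be smooth, odd, non-decreasing and equal to one on $[1/2,\infty)$. For $16\le k=4^l<p$, let $w$ be the coefficient vector of a bent function of $l$ pairs of bits. Then $w$ has $k$ entries $\pm k^{-1/2}$, and $Xw\in\{\pm1\}^n$.

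Moving one entry of $w$ outside its support changes $Xw$ by at most $2/\sqrt k$ in each coordinate. This leaves $g(Xw)$ unchanged, so no method can recover both supports.

**Some lower bound on $k$ is needed.** Keep this design and link, and take $k=3$, equal magnitudes and no noise. With $\chi_t=s_tX_{J_t}$,
$$y=\tfrac12(\chi_1+\chi_2+\chi_3-\chi_1\circ\chi_2\circ\chi_3).$$
The product is, up to sign, a fourth column. On an orthogonal design the Lasso is soft thresholding, so for every target it selects four features or none.

**The skewness condition cannot be dropped.** Let $X=\sqrt2\operatorname{diag}(\mathcal H,\mathcal H)$, where $\mathcal H$ is a Walsh–Hadamard matrix. Take $a_t=k^{-1/2}$, $L^{c_0}\le k=o(n/L)$, and a link satisfying (A4) with $\mu_2\ne0$. Then $\Delta=0$ and $K=I$, and among (A1)–(A4) only (A3) fails.

Since (A3) was used only to bound $X^Tm$, the proof of Theorem 3.6 gives
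$$X^Ty/n=\mu w+X^Tm/n+o_P(k^{-1/2})$$
in the maximum norm. In (3), the vector $d$ equals $d_0$ on one block and $-d_0$ on the other, where $\sqrt k\,d_0$ is asymptotically standard normal.

So $X^Tm/n$ is negligible except at the two columns that are constant on a block. These columns are irrelevant whp, and there its size is $|\mu_2d_0|/(2\sqrt2)+\tilde O(1/k)$. The whole Lasso path therefore fails with probability at least $P(|\mu_2\xi|>2\sqrt2|\mu|)-o(1)$, although $n/n^*\to\infty$.

## 5. Conclusion

The Lasso's tolerance of a non-linear link does not require a distribution on the features. On a fixed design satisfying computable conditions, a generic target makes the non-linearity behave like Gaussian noise with variance at most $\kappa\zeta^2$, up to negligible terms. This yields sign consistency with $p\gg n$ and non-Gaussian noise, and a sharp threshold shared by all nearly tight designs.

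The results are asymptotic and do not contain the fixed-dimensional theorem of Zhang et al. (2016). They require $k\ge(\log p)^{c_0}$, with an exponent we have not optimized, and links of at most linear growth. The selection results also require coefficients of comparable size. The smallest admissible sparsity, and the exact threshold for general designs that are not nearly tight, remain open.

## References

Ai, A., Lapanowski, A., Plan, Y., and Vershynin, R. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 441, 2014.

Bai, Z. D. and Yin, Y. Q. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Ann. Probab.*, 21, 1993.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Brillinger, D. R. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

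Candès, E. J. and Plan, Y. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, 37, 2009.

Chatterjee, S. A generalization of the Lindeberg principle. *Ann. Probab.*, 34, 2006.

Chatterjee, S. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143, 2009.

Chen, W.-K., Dafnis, N., and Paouris, G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280, 2015.

Chernozhukov, V., Chetverikov, D., and Kato, K. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41, 2013.

Dirksen, S., Jung, H. C., and Rauhut, H. One-bit compressed sensing with partial Gaussian circulant matrices. *Inf. Inference*, 9, 2020.

Dudeja, R., Sen, S., and Lu, Y. M. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory*, 70, 2024.

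Frieze, A. M. On the independence number of random graphs. *Discrete Math.*, 81, 1990.

Goldstein, L. and Wei, X. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Inf. Inference*, 8, 2019.

Hall, P. and Li, K.-C. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 21, 1993.

Hu, H. and Lu, Y. M. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inform. Theory*, 69, 2023.

Li, K.-C. and Duan, N. Regression analysis under link violation. *Ann. Statist.*, 17, 1989.

Mesforush, S. and Parhi, R. Lasso universality under linearly dependent covariates in the sparse regime. arXiv:2608.08390, 2026.

Neykov, M., Liu, J. S., and Cai, T. $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.*, 17, 2016.

Nourdin, I., Peccati, G., and Reinert, G. Stein's method and stochastic analysis of Rademacher functionals. *Electron. J. Probab.*, 15, 2010.

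Plan, Y. and Vershynin, R. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 62, 2016.

Steinberger, L. and Leeb, H. On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli*, 24, 2018.

Thrampoulidis, C., Abbasi, E., and Hassibi, B. LASSO with non-linear measurements is equivalent to one with linear measurements. In *NIPS*, 2015.

Tibshirani, R. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B*, 58, 1996.

Tropp, J. A. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 25, 2008.

Tropp, J. A. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16, 2011.

Wainwright, M. J. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2009.

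Xu, C. and Jacques, L. Quantized compressive sensing with RIP matrices: the benefit of dithering. *Inf. Inference*, 9, 2020.

Zhang, Y., Ray, S., and Guo, W. On the consistency of feature selection with Lasso for non-linear targets. In *ICML*, 2016.
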